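# The Sharp Cost of Lipschitz Phase Retrieval in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balan and Zou proved that the intensity map of a phase retrievable frame has a Lipschitz left inverse, defined on all data, whose constant exceeds the trivial lower bound by a dimension-free factor. They measure the error in $xx^*$ by Schatten norms, and their constants are the same over $\mathbb R$ and $\mathbb C$. We show that both features are lost when the error is measured by its largest entry. Over $\mathbb R$ the factor is at most 9, for every norm on the data. Over $\mathbb C^n$, with Euclidean data, the worst factor over all frames has exact order $(\log n)^{1/4}$. For data in $\ell_p$ the exact order is $(\log n)^{1/(2\min(p,2))}$ if $1\le p<\infty$, and $(\log n)^{1/2}$ if $p=\infty$. In the entrywise maximum norm, the best retraction onto the positive semidefinite matrices of rank at most one has constant at most 9 over $\mathbb R$, and of order $\sqrt{\log n}$ over $\mathbb C$.

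## 1 Introduction

Let $\mathcal F=\{f_1,\dots,f_m\}$ be a frame for $H=\mathbb R^n$ or $\mathbb C^n$, with $n\ge2$. Let $\hat H$ be the quotient of $H$ by the scalars of modulus one. The frame is *phase retrievable* if
$$\alpha:\hat H\to\mathbb R^m,\qquad \alpha(x)=\big(|\langle x,f_k\rangle|^2\big)_{1\le k\le m}$$
is injective. A *left inverse* is a map $\omega:\mathbb R^m\to\hat H$ with $\omega(\alpha(x))=x$ for all $x$.

An injective $\alpha$ is bi-Lipschitz when $\hat H$ is metrized by a norm of $xx^*-yy^*$ [3, 4]. If $a$ is its lower Lipschitz constant, every left inverse has constant at least $1/a$. For Euclidean data and the nuclear norm, Balan and Zou [1] constructed one with constant at most $8.25/a$. They combined Kirszbraun's theorem with the retraction $\pi(A)=(\lambda_1-\lambda_2)P_1$ onto the matrices $xx^*$, where $\lambda_1\ge\lambda_2$ are the top eigenvalues of $A$ and $P_1$ is the top spectral projection. Magnitude measurements are treated in [2], and stability for matrix frames in [5].

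The paper [1] also introduces the metrics $D_p(x,y)=\min_{|\zeta|=1}\|x-\zeta y\|_p$. It gives examples against extension with no loss at all, and the bounds of [2] for $D_p$ with $p>2$ contain powers of $n$. This leaves open whether the passage to the quotient by phases can cause an unbounded loss.

The maximum norm isolates this question. Maps into a space with a maximum norm extend coordinate by coordinate, so any unbounded loss must come from the phase. We find that no such loss occurs over $\mathbb R$. It does occur over $\mathbb C$, even for Euclidean data, and we determine its order for every $\ell_p$ norm on the data. Comparing norms in [1] gives only the upper bound $O(n)$ for Euclidean data, and we know of no earlier unbounded lower bound for this problem.

Several tools are borrowed.

- The lower bound uses a counting quasimorphism in the sense of Brooks [6] and the $\mathbb Z/2$-homology covers of Arzhantseva, Guentner and Špakula [7]. Testing extension by approximation at a fixed scale goes back to [8].
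- The upper bound uses Ball's duality method and Markov type [9, 10], an entropy increment argument as in [11], Bargmann's triple product [12], and Young's removal of points from a partition [13].
- The real retraction uses thresholding, as does Lindenstrauss's retraction onto $c_0$ [14].

Section 2 fixes the notation and states the results. Section 3 proves them.

## 2 Notation and Statement of the Main Results

Let $Sym(H)$ be the space of self-adjoint matrices and let $S^{1,0}=\{xx^*:x\in H\}$. The closed cone $S^{1,1}$ consists of the matrices with at most one positive and at most one negative eigenvalue. It contains every difference $xx^*-yy^*$. Put
$$\|A\|_{\max}=\max_{j,k}|A_{jk}|,\qquad d_{\max}(x,y)=\|xx^*-yy^*\|_{\max},\qquad D=D_\infty .$$
We identify $(\hat H,d_{\max})$ with $S^{1,0}$. The letter $C$ denotes absolute constants, and a subscript shows any dependence on a parameter.

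The *polarization frame* of $\mathbb C^n$ consists of the $2n^2-n$ vectors $e_j$ and $e_j+i^se_k$, for $j<k$ and $0\le s\le3$.

**Proposition 2.1.** *Let $x,y\in H$ and $M=\max(\|x\|_\infty,\|y\|_\infty)$.*

1. *$\frac12MD(x,y)\le d_{\max}(x,y)\le2MD(x,y)$.*
2. *The bijection $\kappa:\hat H\to S^{1,0}$ given by $\kappa(x)=xx^*/\|x\|_\infty$ and $\kappa(0)=0$ satisfies $\frac14D(x,y)\le\|\kappa(x)-\kappa(y)\|_{\max}\le3D(x,y)$.*
3. *For the polarization frame,*
$$d_{\max}(x,y)\le\|\alpha(x)-\alpha(y)\|_\infty\le4d_{\max}(x,y),$$
$$\tfrac18D(x,y)\le\|\sqrt{\alpha(x)}-\sqrt{\alpha(y)}\|_\infty\le2D(x,y).$$

Given a phase retrievable frame and a norm on $\mathbb R^m$, define
$$a=\inf_{x\ne y\in\hat H}\frac{\|\alpha(x)-\alpha(y)\|}{d_{\max}(x,y)},\qquad \operatorname{loss}(\mathcal F)=a\cdot\inf_\omega\operatorname{Lip}(\omega)\ \ge1,$$
where $\omega$ runs over the left inverses with values in $(\hat H,d_{\max})$. Set
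$$\gamma(p)=\begin{cases}1/(2p),&1\le p\le2,\\ 1/4,&2\le p<\infty,\\ 1/2,&p=\infty.\end{cases}$$

**Theorem 2.2.**

1. *Every phase retrievable frame for $\mathbb R^n$ has loss at most 9, for every norm on the data.*
2. *Every phase retrievable frame for $\mathbb C^n$ has loss at most $C\sqrt{\log n}$ for every norm on the data, and at most $C_p(\log n)^{\gamma(p)}$ for the $\ell_p$ norm.*
3. *For every $n\ge2$ and $1\le p\le\infty$ there is a phase retrievable frame for $\mathbb C^n$, with at most $3n^2$ vectors, whose loss for the $\ell_p$ norm is at least $C^{-1}(\log n)^{\gamma(p)}$. For $p=\infty$ the polarization frame has this property.*

The lower bound rests on the following configuration. It moves slowly along a graph at large scales, but no nearby configuration moves slowly at every step. A *cover* of a graph $G$ is a graph mapped onto $G$ so that the edges at each vertex correspond bijectively to the edges at its image.

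**Lemma 2.3.** *Let $T\ge16$ be even and $T^{-1/2}\le\epsilon\le\frac12$. There is a connected cubic graph $G=(V,E)$ with $|V|\le2^{4T+2}$, and, for every $n\ge|V|$, there are vectors $x^v\in\mathbb C^n$ $(v\in V)$, with the following properties.*

1. *$d_{\max}(x^v,x^{v'})\le6\epsilon+2\min\{1,d_G(v,v')/T\}$, where $d_G$ is the graph distance.*
2. *Let $F$ map the vertices of a finite cover of $G$ into $\hat H$. Suppose $d_{\max}(F(\tilde v),x^v)\le\frac1{40}$ whenever $\tilde v$ lies over $v$. Then $d_{\max}(F(\tilde v),F(\tilde v'))\ge\epsilon/24$ for some adjacent $\tilde v,\tilde v'$.*

The upper bounds follow from an extension result.

**Lemma 2.4.** *Let $Z$ be a subset of a finite-dimensional normed space $\mathcal X$. Every Lipschitz map $f:Z\to(\hat H,d_{\max})$ extends to $\mathcal X$ with constant at most $\Lambda\operatorname{Lip}(f)$. Here $\Lambda=9$ if $H=\mathbb R^n$, and $\Lambda=C\sqrt{\log n}$ if $H=\mathbb C^n$. If $H=\mathbb C^n$ and $\mathcal X=\ell_p^m$, one may take $\Lambda=C_p(\log n)^{\gamma(p)}$.*

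**Corollary 2.5.**

1. *The least Lipschitz constant of a retraction of $(Sym(H),\|\cdot\|_{\max})$ onto $S^{1,0}$ is at most 9 for $H=\mathbb R^n$. It has exact order $\sqrt{\log n}$ for $H=\mathbb C^n$.*
2. *Lemma 2.4 holds for $(\hat H,D_\infty)$ with $12\Lambda$ in place of $\Lambda$. Over $\mathbb C$, the order $(\log n)^{\gamma(p)}$ is optimal among bounds independent of $m$.*
3. *For the magnitude map $\sqrt\alpha$ of the polarization frame, the least Lipschitz constant of a left inverse $\ell_\infty^m\to(\hat H,D_\infty)$ has exact order $\sqrt{\log n}$.*

By part 2, Kirszbraun's theorem for the target $(\hat H,D_\infty)$ holds up to a constant factor over $\mathbb R$. Over $\mathbb C$ it holds with no dimension-free factor.

**Example 2.6.** The retraction $\pi$ is far from optimal in this norm. Let $u=e_2+\dots+e_n$, $A=e_1e_1^*$ and $A'=A+uu^*/(n-1)$. Then $\pi(A)=A$ and $\pi(A')=0$, so the Lipschitz constant of $\pi$ is at least $n-1$.

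**Remark 2.7.** For $p=\infty$ the extremal frame has condition number at most 4, by Proposition 2.1. For $p<\infty$ we do not control the upper Lipschitz constant of the extremal frames, and we prove no lower bound for magnitude measurements. The complex upper bounds are existence statements, and we give no efficient algorithm.

## 3 Proofs of the Results

We use McShane's theorem [15]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. In this section, an unmarked norm of a matrix means $\|\cdot\|_{\max}$, and $t(A)$ denotes the distance from $A$ to $S^{1,0}$ in that norm.

**Proof of Proposition 2.1**

1\. The upper bound follows from $xx^*-yy^*=(x-y)x^*+y(x-y)^*$. For the lower bound, we may assume $x_k=M$ and $y_k\ge0$. Then
$$M(x_j-y_j)=(x_jx_k-y_jy_k)-y_j(x_k-y_k),$$
and $|y_j|(x_k-y_k)\le x_k^2-y_k^2\le d_{\max}(x,y)$.

2\. Assume $M=\|x\|_\infty\ge\|y\|_\infty>0$, since the case $y=0$ is clear. The matrices $\kappa(x)-\kappa(y)$ and $(xx^*-yy^*)/M$ differ in norm by at most $M-\|y\|_\infty$. This number is at most both $D(x,y)$ and $\|\kappa(x)-\kappa(y)\|$. Now apply part 1.

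3\. For $X\in Sym(H)$ we have
$$X_{jj}=e_j^*Xe_j,\qquad X_{jk}=\frac14\sum_{s=0}^3i^{-s}(e_j+i^se_k)^*X(e_j+i^se_k).\tag{1}$$
This gives the lower bound for $\alpha$. Every frame vector has $\ell_1$ norm at most 2, which gives both upper bounds. It also gives $\|\alpha(x)-\alpha(y)\|_\infty\le4M\|\sqrt{\alpha(x)}-\sqrt{\alpha(y)}\|_\infty$, and part 1 yields the remaining inequality. Q.E.D.

**Proof of Lemma 2.3**

Erdős and Sachs [16] showed that for every $g\ge3$ there is a cubic graph of girth at least $g$ with at most $2^{g+1}$ vertices. Take $g=4T+1$, and let $G$ be a component of such a graph. Regard $V$ as a subset of $\{1,\dots,n\}$.

Fix a cyclic order of the three edges at each vertex. A path passing through a vertex *turns* by $+1$ if it leaves by the successor of the edge by which it arrived, and by $-1$ otherwise. If $d_G(u,v)\le2T$, the geodesic from $u$ to $v$ is unique. Let $\psi(u,v)$ be the sum of its turns, so that $\psi(v,u)=-\psi(u,v)$. Define
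$$x^v_u=\Big(1-\frac{d_G(u,v)}T\Big)e^{i\epsilon\psi(u,v)}\qquad\text{if }u\in V\text{ and }d_G(u,v)<T,$$
and set all other coordinates to zero. Then $\|x^v\|_\infty=1$.

1\. For $d_G(v,v')>T$ the estimate is trivial. Otherwise, let $u$ be at distance less than $T$ from $v$ or from $v'$. The three geodesics between $u,v,v'$ have at most $4T$ edges in total, so they form a tripod, possibly degenerate. In $\psi(u,v)+\psi(v,v')+\psi(v',u)$ all turns cancel except at most three at the centre. Hence
$$\|x^{v'}-e^{i\epsilon\psi(v,v')}x^v\|_\infty\le d_G(v,v')/T+3\epsilon,$$
and Proposition 2.1(1) applies.

2\. Suppose the conclusion fails. By Proposition 2.1(1), $F(\tilde v)$ has a representative $y^{\tilde v}$ with $\|y^{\tilde v}-x^v\|_\infty\le\frac1{20}$. By the same proposition, each oriented edge $(\tilde v,\tilde v')$ carries a number $h(\tilde v,\tilde v')\in[-\pi,\pi]$ with
$$\|y^{\tilde v'}-e^{ih(\tilde v,\tilde v')}y^{\tilde v}\|_\infty<\epsilon/8 .$$
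Choose these numbers so that $h(\tilde v',\tilde v)=-h(\tilde v,\tilde v')$.

Lift the cyclic orders to the cover. Start from any oriented edge $(\tilde v_0,\tilde v_1)$ and always turn by $+1$. This gives a walk $\tilde v_0,\dots,\tilde v_N$, where we take $N=T/2$. Its projection $v_0,\dots,v_N$ is a geodesic, by the girth bound. With $u=v_0$ we therefore have
$$x_u^{v_j}=(1-j/T)e^{i\epsilon(j-1)},\qquad1\le j\le N.$$
So $y_u^{\tilde v_j}=r_je^{i\theta_j}$, where $r_j\ge\frac9{20}$ and $|\theta_j-\epsilon(j-1)|\le\frac16$.

Put $h_j=h(\tilde v_j,\tilde v_{j+1})$. From $|r'e^{i\varphi}-r|\ge2\sqrt{rr'}\,|\sin(\varphi/2)|$ we see that $\theta_{j+1}-\theta_j-h_j$ lies within $\epsilon/2$ of $2\pi\mathbb Z$. Its modulus is less than $\pi+1$, so it lies within $\epsilon/2$ of 0. Summing,
$$\sum_{j=1}^{N-1}h_j\ \ge\ \theta_N-\theta_1-\frac{(N-1)\epsilon}2\ \ge\ \frac{(N-1)\epsilon}2-\frac13\ >0.\tag{2}$$

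Now average over the initial edge. For each $j$, the map $(\tilde v_0,\tilde v_1)\mapsto(\tilde v_j,\tilde v_{j+1})$ permutes the oriented edges. Since $h$ is antisymmetric, each $h_j$ has mean zero. This contradicts (2). Q.E.D.

The complex case of Lemma 2.4 needs three auxiliary lemmas. Let $\Delta_n$ be the simplex of probability vectors, and write $W=\operatorname{diag}(w)$ for $w\in\Delta_n$. The first lemma selects weights that favour the largest of $n$ given functions.

**Lemma 3.1.** *Let $h_1,\dots,h_n$ be real 1-Lipschitz functions on $\mathcal X$, and let $\sigma>0$. There is $w:\mathcal X\to\Delta_n$ with*
$$\sum_kw_k(c)h_k(c)\ge\max_kh_k(c)-\sigma,\qquad\|w(c)-w(d)\|_1\le\Big(\frac{\Gamma\|c-d\|}\sigma\Big)^\theta .\tag{3}$$
*For any norm one may take $\theta=1$ and $\Gamma=2\log n$. If $\mathcal X=\ell_p^m$ with $1<p<\infty$, and $q=\min(p,2)$, one may take $\theta=q/2$ and $\Gamma=C_p(\log n)^{1/q}$.*

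**Proof.** For the first assertion, take the usual soft maximum, with $w_k$ proportional to $e^{sh_k}$ and $s=(\log n)/\sigma$. Its entropy is at most $\log n$, which gives the first inequality. As a function of $(h_1,\dots,h_n)$ it is $2s$-Lipschitz from $\ell_\infty$ to $\ell_1$, which gives the second.

For the second assertion we use the Markov type inequality. Every stationary reversible Markov chain $(X_j)$ on a finite subset of $\ell_p$ satisfies
$$\mathbb E\|X_j-X_0\|^q\le M^qj\,\mathbb E\|X_1-X_0\|^q,$$
where $M=1$ for $p\le2$ [9] and $M=4\sqrt{p-1}$ for $2<p<\infty$ [10, Theorem 1.2]. Put $\Gamma=M(2\log n)^{1/q}$.

By compactness of $\Delta_n^{\mathcal X}$, it suffices to solve (3) on each finite set. Suppose this is impossible on some finite set. The constraints are convex, so the minimax theorem gives nonnegative weights $\nu_{cd}=\nu_{dc}$ and $\mu_c$ such that, for every $w$,
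$$\sum_{c\ne d}\nu_{cd}\Big[\|w(c)-w(d)\|_1^2-\Big(\frac{\Gamma\|c-d\|}\sigma\Big)^q\Big]+\sum_c\mu_c\Big[\max_kh_k(c)-\sum_kw_k(c)h_k(c)-\sigma\Big]>0.\tag{4}$$
After a small perturbation and a rescaling, all the weights are positive and $\sum\mu_c=1$.

Let $(X_t)$ be the continuous-time chain with jump rates $\nu_{cd}/\mu_c$, started from its reversible measure $\mu$. Let $\mathcal L$ be its generator, and put $Q=\sum_{c\ne d}\nu_{cd}\|c-d\|^q$. Apply the Markov type inequality to $j$ steps of $I+t\mathcal L/j$, and let $j\to\infty$. This gives
$$\mathbb E\|X_t-X_0\|^q\le M^qtQ.$$

Choose an index $k(c)$ maximizing $h_k(c)$, and let $w^t(c)$ be the law of $k(X_t)$ given $X_0=c$. Put $t_0=\sigma^q/(M^qQ)$. For $t\le t_0$, stationarity gives
$$\sum_c\mu_c\Big[\max_kh_k(c)-\sum_kw^t_k(c)h_k(c)\Big]=\mathbb E\big[h_{k(X_t)}(X_t)-h_{k(X_t)}(X_0)\big]\le\sigma .$$

The mean entropy $S(t)=-\sum_{c,k}\mu_cw^t_k(c)\log w_k^t(c)$ lies in $[0,\log n]$. We omit the indices $k$ that are never chosen; the other $w_k^t(c)$ are positive for $t>0$. By Pinsker's inequality,
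$$S'(t)=\frac12\sum_{c\ne d}\nu_{cd}\sum_k\big(w^t_k(c)-w^t_k(d)\big)\log\frac{w^t_k(c)}{w^t_k(d)}\ \ge\ \frac12\sum_{c\ne d}\nu_{cd}\|w^t(c)-w^t(d)\|_1^2 .$$
So for some $t\in(0,t_0)$ the last sum is at most $2(\log n)/t_0=(\Gamma/\sigma)^qQ$. For this $w^t$, both sums in (4) are nonpositive, a contradiction. Q.E.D.

The second lemma concerns a weighted top eigenvector. Its dependence on the weights is damped by the distance to $S^{1,0}$.

**Lemma 3.2.** *Let $\tau>0$ be smaller than a suitable absolute constant. Consider the pairs $(B,w)\in Sym(\mathbb C^n)\times\Delta_n$ with*
$$\max_kB_{kk}=1,\qquad t(B)\le\tau,\qquad\sum_kw_kB_{kk}\ge\tfrac34.$$
*To each such pair one can assign a vector $y$ with $\|y\|_\infty\le2$, $y^*Wy\ge\frac12$ and $\|B-yy^*\|\le Ct(B)$, so that any two pairs satisfy*
$$D(y,y')\le C\big(\|B-B'\|+\tau\|w-w'\|_1\big).$$

**Proof.** Write $B=xx^*+R_0$ with $\|R_0\|=t=t(B)$. Then $\|x\|_\infty^2\le1+\tau$ and $x^*Wx\ge\frac34-\tau$. The matrix $W^{1/2}R_0W^{1/2}$ has Frobenius norm at most $t$. So the top eigenvalue $\lambda$ of $W^{1/2}BW^{1/2}$ is at least $\frac12$.

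Let $u$ be a unit eigenvector for $\lambda$, and put $y=\lambda^{-1/2}BW^{1/2}u$. Then $W^{1/2}y=\lambda^{1/2}u$, so
$$y^*Wy=\lambda,\qquad(B-yy^*)Wy=0.\tag{5}$$
Put $b=\lambda^{-1/2}x^*W^{1/2}u$. Since $\|W^{1/2}u\|_1\le1$, we have $\|y-bx\|_\infty\le\sqrt2\,t$. The identity $\lambda=u^*W^{1/2}BW^{1/2}u$ gives $\big|1-|b|^2\big|\le2t$. Hence $D(x,y)\le Ct$, and the bounds for a single pair follow.

For two pairs, rephase $y'$ so that $\delta=\|y-y'\|_\infty=D(y,y')$. Put
$$R'=B'-y'y'^*,\qquad\beta=y'^*Wy/\lambda,\qquad e=y-\beta y'.$$
Applying (5) to both pairs gives
$$\lambda e=(yy^*-y'y'^*)Wy=(B-B')Wy+R'(Wy-W'y').$$
Thus $\|e\|_\infty\le C(\|B-B'\|+\tau\|w-w'\|_1+\tau\delta)$. Also $y^*We=\lambda(1-|\beta|^2)$, so $\big|1-|\beta|\big|\le4\|e\|_\infty$. It follows that $\delta\le9\|e\|_\infty$. For small $\tau$ the term $\tau\delta$ is absorbed. Q.E.D.

For $1<p<2$, the weights from Lemma 3.1 are only Hölder continuous. This is enough, because the phase error around a small triangle is quadratic in the increments.

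**Lemma 3.3.** *Let $\frac12<\theta\le1$, and let $\eta>0$ be smaller than a suitable absolute constant. Let $(\Omega,\varrho)$ be a metric space and $Z\subset\Omega$ a nonempty subset. Suppose $y:\Omega\to\mathbb C^n$ and $w:\Omega\to\Delta_n$ satisfy, with $\varrho=\varrho(c,d)$:*

- *(a) $\|y(c)\|_\infty\le2$ and $y(c)^*W(c)y(c)\ge\frac12$;*
- *(b) $\|w(c)-w(d)\|_1\le35\varrho^\theta$ when $\varrho\le1$;*
- *(c) $D(y(c),y(d))\le\eta\max(\varrho,\varrho^\theta)$;*
- *(d) $D(y(c),y(d))\le\eta\varrho$ when $c,d\in Z$.*

*Then $y|_Z$ has an extension $\tilde y:\Omega\to\mathbb C^n$ with $\|\tilde y\|_\infty\le2$ and $D(\tilde y(c),\tilde y(d))\le C_\theta\eta\,\varrho(c,d)$.*

**Proof.** We define unimodular numbers $\phi(c,d)=\overline{\phi(d,c)}$. If $\varrho(c,d)>1$, let $\phi(c,d)$ minimize $\|y(d)-\phi\,y(c)\|_\infty$. Otherwise let it be the phase of $y(c)^*(W(c)+W(d))y(d)$, which is nonzero by the computation below.

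*Triangles.* Let $c_0,c_1,c_2$ have mutual distances at most $s\le1$, and put $\delta=\eta s^\theta$. The product $\phi(c_0,c_1)\phi(c_1,c_2)\phi(c_2,c_0)$ does not change when the vectors $y_j=y(c_j)$ are rephased. So assume $y_j=y_0+e_j$ with $\|e_j\|_\infty\le\delta$.

Put $W_{jk}=W(c_j)+W(c_k)$ and $\mu_{jk}=y_0^*W_{jk}y_0$. By (a), $\frac14\le\mu_{jk}\le8$. Expanding gives $y_j^*W_{jk}y_k=\mu_{jk}+O(\delta)$, and this number has argument
$$\frac{\operatorname{Im}\,y_0^*W_{jk}(e_k-e_j)}{\mu_{jk}}+O(\delta^2)=\frac{\operatorname{Im}\,y_0^*W_{00}(e_k-e_j)}{\mu_{00}}+O(\delta s^\theta).$$
The second equality uses (b). The main terms on the right cancel around the triangle, so
$$|\phi(c_0,c_1)\phi(c_1,c_2)-\phi(c_0,c_2)|\le C\eta s^{2\theta}.\tag{6}$$
The same expansion for two points, with $\delta=D(y(c),y(d))$, gives
$$\|y(d)-\phi(c,d)y(c)\|_\infty\le C\,D(y(c),y(d)).\tag{7}$$
For $\varrho(c,d)>1$, (7) holds by definition.

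*Chains.* For a chain $P=(c_0,\dots,c_N)$, let $|P|$ be the sum of its step lengths and $\phi(P)$ the product of the $\phi(c_j,c_{j+1})$. Put
$$\operatorname{err}(P)=\|y(c_N)-\phi(P)y(c_0)\|_\infty.$$
This quantity is subadditive under concatenation.

Suppose $|P|\le1$ and $N\ge2$. Some two consecutive steps have total length at most $2|P|/(N-1)$. Remove the point between them and repeat; the length never increases. By (6), and since $2\theta>1$,
$$|\phi(P)-\phi(c_0,c_N)|\le C\eta\sum_{j\ge1}(2|P|/j)^{2\theta}\le C_\theta\eta|P|.$$
By (7) and (c), every chain with $|P|\le1$ therefore has $\operatorname{err}(P)\le C_\theta\eta$. If its endpoints lie in $Z$, then (d) improves this to $C_\theta\eta|P|$.

If $|P|>1$, split $P$ greedily into blocks, each a maximal run of length at most 1 or a single longer step. Two consecutive blocks have total length greater than 1, so there are at most $3|P|$ blocks. A single long step has error at most $\eta$ times its length. In all cases, with $L=C_\theta\eta$,
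$$\operatorname{err}(P)\le L|P|\qquad\text{for every chain with both endpoints in }Z.\tag{8}$$

*Extension.* For $|\zeta|=1$ define
$$G_k(c,\zeta)=\inf_P\Big\{\operatorname{Re}\big(\bar\zeta\,\phi(P)\,y_k(c_0)\big)+L|P|\Big\},$$
where $P$ runs over the chains from a point $c_0\in Z$ to $c$. This function is finite and is continuous in $\zeta$. By (8), $G_k(c,\zeta)=\operatorname{Re}(\bar\zeta y_k(c))$ for $c\in Z$. Appending one step to a chain, in either direction, gives
$$|G_k(d,\phi(c,d)\zeta)-G_k(c,\zeta)|\le L\varrho(c,d).$$

Put $\tilde y_k(c)=2\int\zeta\,G_k(c,\zeta)\,d\zeta$, with normalized Haar measure on the circle. Then $\tilde y=y$ on $Z$, and $\|\tilde y(d)-\phi(c,d)\tilde y(c)\|_\infty\le2L\varrho(c,d)$. Finally, project each coordinate onto the disc of radius 2. This projection is a contraction and commutes with rotations. Q.E.D.

**Proof of Lemma 2.4**

*The real case.* McShane's theorem, applied entrywise, extends $f$ to a map into $Sym(H)$ with the same constant. So it suffices to construct a 9-Lipschitz retraction $\Pi$ onto $S^{1,0}$.

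For $A\ne0$ put
$$b_j(A)=\big(\max_k|A_{jk}|-3t(A)\big)_+.$$
Choose $x$ with $\|A-xx^*\|=t(A)$, and define
$$\Pi(A)_{jk}=\operatorname{sgn}(x_jx_k)\,\frac{b_j(A)b_k(A)}{\|A\|},\qquad\Pi(0)=0.$$
Then $\Pi(A)\in S^{1,0}$, and $\Pi$ fixes $S^{1,0}$.

Suppose $b_j(A)b_k(A)>0$, and take $l$ with $|x_l|=\|x\|_\infty$. Then $|x_jx_l|$ and $|x_kx_l|$ exceed $2t(A)$. If $yy^*$ is a nearest point to a matrix $A'$, then
$$\|xx^*-yy^*\|\le2t(A)+2\|A-A'\|.$$
So for $A'$ close to $A$, the numbers $y_jy_l$ and $y_ky_l$ have the signs of $x_jx_l$ and $x_kx_l$. Hence, on the open set $\{b_jb_k>0\}$, the sign of $x_jx_k$ is nonzero, independent of the choice of $x$, and locally constant.

Each $b_j$ is 4-Lipschitz and $0\le b_j\le\|A\|$. Therefore $|\Pi_{jk}|=b_jb_k/\|A\|$ is Lipschitz with constant $4+4+1=9$. On any segment, $\Pi_{jk}$ either keeps its sign or vanishes somewhere. So $\Pi_{jk}$ is 9-Lipschitz as well.

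*The complex case.* Take $\theta$ and $\Gamma$ from Lemma 3.1, using its first assertion for general norms and for $p\in\{1,\infty\}$. Increase $\Gamma$, if necessary, to a large absolute constant, and put $\tau=\Gamma^{-1/2}$. It suffices to find an extension with constant at most $C_\theta\sqrt\Gamma\operatorname{Lip}(f)$.

Assume $f$ is not constant, and scale so that $\operatorname{Lip}(f)=1/\sqrt2$. McShane's theorem gives a 1-Lipschitz extension $A:\mathcal X\to Sym(H)$. The functions $r(c)=\max_kA_{kk}(c)$ and $t(c)=t(A(c))$ are 1-Lipschitz. Put
$$\Omega=\{c:t(c)<\tau r(c)\}.$$
On $\Omega$ we have $r>0$. A point of $Z$ lies in $\Omega$ exactly when $f$ is nonzero there.

Give $\Omega$ the distance-ratio metric
$$\rho(c,d)=\log\Big(1+\frac{\|c-d\|}{\min(r(c),r(d))}\Big),\qquad\text{and put }\varrho=\Gamma\rho .$$
The triangle inequality and the bound $|\log r(c)-\log r(d)|\le\rho(c,d)$ both follow from $r(d)\le r(c)+\|c-d\|$. The matrices $B(c)=A(c)/r(c)$ satisfy $t(B(c))\le\tau$ and $\|B(c)\|\le2$. Consequently
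$$\|B(c)-B(d)\|\le\min\{4,\,3(e^\rho-1)\}\le6\rho.\tag{9}$$

For $j\in\mathbb Z$, let $w^j$ be given by Lemma 3.1 with $h_k=A_{kk}$ and $\sigma_j=2^{j-3}$. On $\Omega$ define
$$w(c)=\sum_j\big(1-|\log_2r(c)-j|\big)_+\,w^j(c).$$
The coefficients sum to 1, and only indices with $r(c)/16<\sigma_j<r(c)/4$ contribute. Hence $\sum_kw_k(c)B_{kk}(c)\ge\frac34$. If $\varrho\le1$, then $\|c-d\|\le2\rho\,r(c)$, and so
$$\|w(c)-w(d)\|_1\le(32\Gamma\rho)^\theta+2\rho/\log2\le35\varrho^\theta.$$

Let $y(c)$ be the vector assigned to $(B(c),w(c))$ by Lemma 3.2. That lemma, together with (9) and $1/\Gamma\le\tau$, gives conditions (a) and (c) of Lemma 3.3 with $\eta=C\tau$. On $Z\cap\Omega$ we have $yy^*=B$ and $\|y\|_\infty=1$. So (d) follows from (9) and Proposition 2.1(1).

Lemma 3.3 now gives $\tilde y$. The matrices $Y=\tilde y\tilde y^*$ equal $B$ on $Z\cap\Omega$, and they satisfy
$$\|Y(c)\|\le4,\qquad\|Y(c)-Y(d)\|\le C_\theta\tau\Gamma\rho(c,d)\le C_\theta\sqrt\Gamma\,\frac{\|c-d\|}{\min(r(c),r(d))}.$$

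Put $s=(r-t/\tau)_+$. This function is $(1+\sqrt\Gamma)$-Lipschitz, vanishes off $\Omega$, and is at most $r$ on $\Omega$. Define $F=sY$ on $\Omega$ and $F=0$ elsewhere. Then $F$ takes values in $S^{1,0}$ and extends $f$. For $c,d\in\Omega$ with $r(d)\le r(c)$,
$$\|F(c)-F(d)\|\le4|s(c)-s(d)|+r(d)\|Y(c)-Y(d)\|\le C_\theta\sqrt\Gamma\,\|c-d\|.$$
If one of the points lies outside $\Omega$, the term $4|s(c)-s(d)|$ alone suffices. Q.E.D.

**Proof of Theorem 2.2**

Parts 1 and 2 follow by applying Lemma 2.4 to $\alpha^{-1}$ on $\alpha(\hat H)$.

For part 3, recall that the loss is at least 1. So for bounded $n$ the polarization frame suffices, and we may assume $n$ is large. Let $T\ge16$ be the largest even integer with $2^{8T+5}\le n$. Then $T$ is comparable to $\log n$.

*The case $p=\infty$.* Use the polarization frame, for which $a\ge1$, and apply Lemma 2.3 with $\epsilon=T^{-1/2}$. By Proposition 2.1(3),
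$$\|\alpha(x^v)-\alpha(x^{v'})\|_\infty\le24\epsilon+8\epsilon^2d_G(v,v').$$
Define $c_v\in\mathbb R^m$ coordinatewise by
$$(c_v)_k=\min_{v'}\big\{\alpha(x^{v'})_k+8\epsilon^2d_G(v,v')\big\}.$$
Then $\|c_v-\alpha(x^v)\|_\infty\le24\epsilon$, and $\|c_v-c_{v'}\|_\infty\le8\epsilon^2$ for adjacent vertices.

Let $\omega$ be an $L$-Lipschitz left inverse, and put $F(v)=\omega(c_v)$. By Lemma 2.3(2), either $24\epsilon L>\frac1{40}$ or $8\epsilon^2L\ge\epsilon/24$. In both cases
$$L\ge\sqrt T/960.\tag{10}$$

*The case $p<\infty$.* Put $q=\min(p,2)$, and apply Lemma 2.3 with $\epsilon=T^{-1/(2q)}$. We build a frame whose data contain a cover of $G$ with edges of length $O(\epsilon^2)$.

*Step 1: the cover.* Fix $o\in V$. Put $s_{uv}=(-1)^{[u=v]+[u=o]}$, where a bracket equals 1 if its statement holds and 0 otherwise. Define
$$\Sigma_v=\Big\{z\in\{\pm1\}^E:\ \prod_{e\ni u}z_e=s_{uv}\ \text{ for all }u\in V\Big\}.$$
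The set $\Sigma_o$ contains the all-ones vector. Changing the sign at an edge $vv'$ maps $\Sigma_v$ bijectively onto $\Sigma_{v'}$. These moves make the pairs $(v,z)$, $z\in\Sigma_v$, into a finite cover of $G$.

Let $z\in\Sigma_v$ and $z'\in\Sigma_{v'}$, with $v\neq v'$. The edges where $z$ and $z'$ differ form a subgraph whose only vertices of odd degree are $v$ and $v'$. This subgraph contains a path from $v$ to $v'$, so
$$\|z-z'\|_q\ge2\,d_G(v,v')^{1/q}.\tag{11}$$

Since $|V|(|E|+1)\le n$, we can write $\mathbb C^n=\bigoplus_{v\in V}H_v$, where $H_v$ has coordinates $\xi_{v,0}$ and $\xi_{v,e}$ for $e\in E$. Any spare coordinates are placed in $H_o$. Let $\xi^{v,z}\in H_v$ have $\xi_{v,e}=z_e$, with all other coordinates of that block equal to 1. Define a linear map $U$ on $\mathbb C^n$ by
$$U\xi=\sum_v\xi_{v,0}\,x^v,\qquad\text{so that }U\xi^{v,z}=x^v.$$

*Step 2: the measurements.* A linear functional $g$, viewed as a row vector, measures $X\in Sym(H)$ by $gXg^*$. We use four groups of functionals, which define linear maps $\mathcal A_0,\dots,\mathcal A_3$ on $Sym(H)$.

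**Group 0.** Let $\mathcal G_v$ consist of all coordinate functionals of $H_v$, together with
$$\frac{\xi_{v,0}+i\xi_{v,e}}{\sqrt2}\quad(e\in E),\qquad\frac12\Big(\sum_{e\ni u}\xi_{v,e}-s_{uv}\xi_{v,0}\Big)\quad(u\in V).$$
For three signs and $s=\pm1$, the product of the signs is $s$ exactly when their sum differs from $s$ by 2. Hence a vector of $H_v$ with $\xi_{v,0}=1$ gives modulus 1 on all of $\mathcal G_v$ exactly when $(\xi_{v,e})_e\in\Sigma_v$ and its spare coordinates are unimodular.

Take all functionals $\sum_v\zeta_vg_v$ with $g_v\in\mathcal G_v$ and $\zeta_v\in\{\pm1,\pm i\}$. Retain at most $n^2$ of them, chosen so that the kernel of $\mathcal A_0$ is unchanged. Each retained functional has modulus 1 on every $\xi^{v,z}$.

**Group 1.** Choose a real matrix $\Phi$ with columns indexed by $E$ as follows. For $p\le2$ take the identity. For $p>2$ take $|E|$ columns of a Hadamard matrix of order $h\le2|E|$, multiplied by $h^{-1/p}$. In both cases the columns have $\ell_p$ norm 1, and $\|\Phi u\|_p\ge\|u\|_q$ for all $u$.

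With $K=\sqrt{|E|}$, take one functional for each row $j$:
$$K\sum_v\xi_{v,0}+\frac{\epsilon^2}{2K}\sum_{v,e}\Phi_{je}\,\xi_{v,e}.$$
Its intensities at $\xi^{v,z}$ and $\xi^{v',z'}$ differ by
$$\epsilon^2\big(\Phi(z-z')\big)_j\Big(1+\frac{\epsilon^2(\Phi(z+z'))_j}{4K^2}\Big).$$
The last factor lies in $[\frac12,\frac32]$. By (11), the two data vectors of this group are at distance at least $(d_G(v,v')/T)^{1/q}$. For adjacent vertices of the cover, they are at distance at most $3\epsilon^2$.

**Group 2.** Take $\sqrt\epsilon\,\xi_{v,0}$ for $v\in V$.

**Group 3.** Take the functionals of the polarization frame, multiplied by a small positive number. Choose that number so that the data of every $\xi^{v,z}$ in this group have $\ell_p$ norm at most $\epsilon$.

The total number of functionals is at most $n^2+4|V|+(2n^2-n)\le3n^2$.

*Step 3: the lower Lipschitz bound.* Put $\mathcal A'=(\mathcal A_1,\mathcal A_2,\mathcal A_3)$, which is injective by (1). We claim that
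$$\|UXU^*\|<9\|\mathcal A'X\|_p\qquad\text{for }0\ne X\in S^{1,1}\cap\ker\mathcal A_0.\tag{12}$$

Write $X$ in blocks $X_{vv'}$. Taking Fourier coefficients in the $\zeta_v$ gives $g_vX_{vv'}g_{v'}^*=0$ for $v\ne v'$, and also $\sum_vg_vX_{vv}g_v^*=0$, for all choices of the $g_v$. So $X$ is block diagonal. Moreover, $gX_{vv}g^*$ has the same value $\lambda_v$ for all $g\in\mathcal G_v$, and $\sum_v\lambda_v=0$. In particular,
$$UXU^*=\sum_v\lambda_v\,x^v(x^v)^*.$$

If only one block of $X$ is nonzero, then all $\lambda_v$ vanish and (12) holds.

Otherwise, because $X\in S^{1,1}$, exactly two blocks are nonzero, and they have rank one and opposite signs. After a positive scaling, $X=\xi\xi^*-\xi'\xi'^*$, where $\xi\in H_v$, $\xi'\in H_{v'}$, $v\ne v'$ and $\xi_{v,0}=\xi'_{v',0}=1$. By the description of $\mathcal G_v$, these vectors agree with some $\xi^{v,z}$ and $\xi^{v',z'}$ outside the spare coordinates. Groups 1 and 2 do not involve the spare coordinates, so
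$$\|\mathcal A'X\|_p\ge\max\big\{\epsilon,\ (d_G(v,v')/T)^{1/q}\big\}.$$
By Lemma 2.3(1), $\|UXU^*\|=d_{\max}(x^v,x^{v'})\le8\|\mathcal A'X\|_p$. This proves (12).

The unit sphere of $S^{1,1}$ is compact. On its closed subset where the inequality in (12) fails, $\mathcal A_0$ does not vanish. So for large $K'$, the map $\mathcal A=(K'\mathcal A_0,\mathcal A')$ satisfies $\|UXU^*\|<9\|\mathcal AX\|_p$ on the whole sphere.

This strict inequality persists for an invertible matrix $\tilde U$ close enough to $U$. We may also require $d_{\max}(\tilde U\xi^{v,z},x^v)\le\frac1{80}$ for all $(v,z)$. Compose all the functionals with $\tilde U^{-1}$, multiplying those of Group 0 by $\sqrt{K'}$. We obtain a frame with
$$\alpha(\tilde U\xi)=\mathcal A(\xi\xi^*),\qquad a\ge\tfrac19 .$$

*Step 4: the left inverse.* Let $c_{v,z}$ be the vector $\alpha(\tilde U\xi^{v,z})$ with its entries in Groups 2 and 3 replaced by zero. Then
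$$\|c_{v,z}-\alpha(\tilde U\xi^{v,z})\|_p\le2\epsilon .$$
The entries in Group 0 do not depend on $(v,z)$. So adjacent vertices of the cover satisfy $\|c_{v,z}-c_{v',z'}\|_p\le3\epsilon^2$.

Let $\omega$ be an $L$-Lipschitz left inverse, and put $F(v,z)=\omega(c_{v,z})$. By Lemma 2.3(2), either $2\epsilon L>\frac1{80}$ or $3\epsilon^2L\ge\epsilon/24$. Thus $L\ge1/(160\epsilon)$, and
$$\operatorname{loss}(\mathcal F)\ge\frac{T^{1/(2q)}}{1440}\ge C^{-1}(\log n)^{\gamma(p)}.$$
Q.E.D.

**Proof of Corollary 2.5**

1\. For the upper bounds, apply Lemma 2.4 to the identity map of $S^{1,0}\subset Sym(H)$. For the lower bound, the formulas (1) define a linear contraction $\mathcal B:\ell_\infty^m\to Sym(H)$ with $\mathcal B(\alpha(x))=xx^*$ for the polarization frame. If $\Pi$ is a retraction, then $\Pi\circ\mathcal B$ is a left inverse of $\alpha$, and (10) applies.

2\. Transfer Lemma 2.4 and Theorem 2.2(3) through the bijection $\kappa$, whose distortion is at most 12.

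3\. The upper bound follows from part 2 and Proposition 2.1(3). For the lower bound, the map $\sqrt\alpha\circ\kappa^{-1}$ is 8-Lipschitz on $S^{1,0}$. By McShane's theorem it has an 8-Lipschitz extension $J:Sym(H)\to\ell_\infty^m$. If $\omega$ is a left inverse of $\sqrt\alpha$, then $\kappa\circ\omega\circ J$ is a retraction with constant at most $24\operatorname{Lip}(\omega)$. Now apply part 1. Q.E.D.
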